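# A Short Proof of the Primal-Dual Sample Complexity Bounds for Constrained Markov Decision Processes with Multiple Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Buckley, Papathanasiou and Spanopoulos (2025) bounded the sample complexity of a model-based primal-dual algorithm for discounted Constrained Markov Decision Processes (CMDPs) with $d$ constraints. We give a short, self-contained proof of their relaxed and strict feasibility theorems, for the same algorithm and the full accuracy range. The main step is to take the logarithm of the Bellman equation of an exponentiated reward. The proof needs no Bernstein inequality, variance recursion, action-gap condition or strong duality. It gives $\tilde{\mathcal O}\Big(\frac{|\mathcal S||\mathcal A|(d+\log(1/\delta))}{(1-\gamma)^3\epsilon^2}\Big)$ samples under relaxed feasibility and $\tilde{\mathcal O}\Big(\frac{|\mathcal S||\mathcal A|(d+\log(1/\delta))}{(1-\gamma)^5\epsilon^2\zeta^2}\Big)$ under strict feasibility, where $\zeta$ is the Slater constant. The second bound has $d$ where the original has $d^3$.

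## 1 Introduction

In reinforcement learning, an agent must often respect safety or budget requirements while it collects reward. A CMDP (Altman, 1999) expresses these requirements as lower bounds on additional value functions. If the dynamics can be simulated, a natural method is to estimate them and plan in the estimated model.

Buckley, Papathanasiou and Spanopoulos (2025), henceforth BPS, analyzed this method for $d$ constraints. Their main result has two parts. Their Theorem 3 allows small constraint violations, and their Theorem 4 allows none.

The hard step is to show that a policy optimized for one reward in the estimated model is evaluated accurately for *other* rewards in that same model. The error must be of order $(1-\gamma)^{-3/2}N^{-1/2}$, even when the number $N$ of samples per state-action pair is small. BPS import this step from earlier papers. We prove it directly.

Our contributions are the following:

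- We obtain the sharp horizon dependence from Jensen's inequality, Markov's inequality and Hoeffding's lemma (Lemma 1).
- We handle the dependence of the policy on the data with a single density bound (Lemma 2).
- We derive both feasibility guarantees by substituting policies into one deterministic inequality (Theorem 1).

Appendices A–D contain the complete proofs.

## 2 Related Work

Model-free methods for CMDPs include the primal-dual policy gradient method of Ding et al. (2020) and the zero-violation method of Bai et al. (2022). Liu, Yang and Vaswani (2025) reach near-optimal tabular rates for one constraint with a different algorithm, which combines mirror descent value iteration with a separate evaluation routine.

On the model-based side, HasanzadeZonuzy et al. (2021) treat several constraints at a cost quadratic in $|\mathcal S|$. Bounds linear in $|\mathcal S|$ build on the unconstrained theory. There, Azar et al. (2013) combined Bernstein's inequality with a total-variance bound, and Agarwal et al. (2020) introduced absorbing MDPs. Li et al. (2020) reached the full accuracy range through reward perturbation and a higher-order error expansion. Zurek and Chen (2024) removed the perturbation, and Zurek and Chen (2026) simplified the analysis and obtained sharp logarithms from two Bernstein-type inequalities. Wang (2026) treats all convex combinations of several rewards by chaining. The main guarantees of these recent papers concern the reward being optimized, whereas a CMDP also requires control of each constraint value.

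The closest works are BPS and Vaswani, Yang and Szepesvári (2022). The latter introduced the algorithm for $d=1$, building on Paternain et al. (2019). We know of no earlier proof of the BPS theorems other than theirs, and we compare with it in Section 9.

Several of our ingredients are borrowed:

- Freezing the value of one state is the device of Agarwal et al. (2020), and perturbing the rewards is due to Li et al. (2020).
- Conditioning on all but one perturbed coefficient is standard in smoothed analysis (Beier and Vöcking, 2006). The conclusion of Lemma 2 resembles a max-information bound (Dwork et al., 2015).
- The mean-one product in Appendix B is a standard betting statistic (Waudby-Smith and Ramdas, 2024).
- Lemma 1 can be read as a Donsker–Varadhan dual of the chain rule for relative entropy. Talebi and Maillard (2018) use the related transportation method in MDPs.
- Theorem 1 uses the regret calculation of Zinkevich (2003). Bounding approximate multipliers through a Slater point is classical (Nedić and Ozdaglar, 2009).

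To our knowledge, the use of Lemmas 1 and 2 in place of the variance and gap arguments is new.

## 3 Problem Formulation

### 3.1 CMDP Definition

Let $\mathcal S$ and $\mathcal A$ be finite state and action sets, $P$ an unknown transition kernel, $\rho$ an initial distribution and $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. The rewards $r,c_1,\dots,c_d:\mathcal S\times\mathcal A\to[0,1]$ and the thresholds $b_1,\dots,b_d$ are known.

For a reward $g$, let $V_g^\pi(s)=\mathbb E^\pi_s\sum_{t\ge0}\gamma^tg(s_t,a_t)$, and let $V_g^\pi(\rho)$ be its average under $\rho$. The problem is

$$\max_\pi V_r^\pi(\rho)\quad\text{subject to}\quad V_{c_i}^\pi(\rho)\ge b_i\quad\forall i\in[d].\tag{1}$$

We assume that (1) is feasible and fix an optimal stationary policy $\pi^*$. We also fix a stationary policy $\pi_c^*$ attaining the Slater constant

$$\zeta=\max_\pi\min_i\big(V_{c_i}^\pi(\rho)-b_i\big).$$

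Both policies may be randomized. Note that $b_i+\zeta\le H$ for every $i$. We assume that some $b_i\ge0$, since otherwise every constraint is vacuous. Thus $0\le\zeta\le H$.

### 3.2 Relaxed & Strict Feasibility Settings

Let $\epsilon\in(0,H]$. Under **relaxed feasibility**, the output $\pi$ must satisfy

$$V_r^\pi(\rho)\ge V_r^{\pi^*}(\rho)-\epsilon,\qquad V_{c_i}^\pi(\rho)\ge b_i-\epsilon\quad\forall i.\tag{2}$$

Under **strict feasibility**, we assume $\zeta>0$ and require

$$V_r^\pi(\rho)\ge V_r^{\pi^*}(\rho)-\epsilon,\qquad V_{c_i}^\pi(\rho)\ge b_i\quad\forall i.\tag{3}$$

### 3.3 Sample Complexity

The learner draws $N$ next states from each $P(\cdot\mid s,a)$, all independently, for a total of $N|\mathcal S||\mathcal A|$ samples. Their frequencies form a kernel $\hat P$, whose value functions we denote by $\hat V$. For $w\in\mathbb R^{\mathcal S}$ we write $P_{s,a}w=\sum_{x}P(x\mid s,a)w(x)$, and similarly $\hat P_{s,a}w$. Functions of vectors and inequalities between vectors are understood entrywise.

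## 4 Methodology

### 4.1 Saddle-point Formulation

Let $r_p=r+\xi$, where the $\xi(s,a)$ are uniform on $[0,\omega]$, independent of each other and of the samples. Given shifted thresholds $\mathbf b'$, the algorithm works with the Lagrangian

$$\hat V_{r_p}^\pi(\rho)+\lambda^\top\big(\hat V_{\mathbf c}^\pi(\rho)-\mathbf b'\big),\qquad\lambda\in[0,U]^d.$$

We summarize the $d$ constraints by the *empirical margin*

$$\hat m(\pi)=\min_i\big(\hat V_{c_i}^\pi(\rho)-b_i'\big).$$

### 4.2 Solving the saddle-point problem

The primal step solves the unconstrained MDP with kernel $\hat P$ and reward $r_p+\lambda^\top\mathbf c$. As in Definition 1 of BPS, its solution $\hat\pi_\lambda$ is the deterministic policy that is greedy for the optimal action values. We break ties by a fixed order on $\mathcal A$. This choice is immaterial, because ties have probability zero (Appendix B).

The dual step is a gradient step, followed by the projection $\Pi$ of each coordinate onto $[0,U]$. The map $\mathcal R_\Lambda$ then rounds each coordinate to a nearest point of $\Lambda=\{0,\epsilon_1,2\epsilon_1,\dots,U\}$. The last gap of $\Lambda$ may be shorter than $\epsilon_1$.

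### 4.3 Our approach

We prove one deterministic statement about the iterates and one probabilistic statement about their values. Apart from the inequalities of Jensen and Markov, we use only two textbook facts.

- **Bellman's equations** (Puterman, 1994, Chapter 6). The value of a stationary policy and the optimal value are the unique solutions of their respective Bellman equations. A policy that is greedy for the optimal value is optimal from every state.
- **Hoeffding's lemma** (Hoeffding, 1963). If $X\in[0,1]$ and $\theta\in\mathbb R$, then $\log\mathbb Ee^{\theta X}\le\theta\,\mathbb EX+\theta^2/8$.

## 5 Algorithm

The algorithm is that of BPS.

> **Algorithm 1.** Parameters: $N,\mathbf b',\omega,U,\epsilon_1,T,\eta$.
>
> 1. Form $\hat P$ and $r_p$, and set $\lambda_0=0$.
> 2. For $t=0,\dots,T-1$, set
> $$\hat\pi_t=\hat\pi_{\lambda_t},\qquad\lambda_{t+1}=\mathcal R_\Lambda\Big[\Pi\big[\lambda_t-\eta\big(\hat V_{\mathbf c}^{\hat\pi_t}(\rho)-\mathbf b'\big)\big]\Big].$$
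> 3. Return the mixture $\bar\pi_T$, which draws $t$ uniformly once and then follows $\hat\pi_t$.

Every value of $\bar\pi_T$, true or empirical, is the average of the corresponding values of the $\hat\pi_t$. The next theorem, proved in Appendix A, is all we need to know about the optimization.

**Theorem 1 (Primal-dual inequality).** *Suppose that $b_i'\le H$ for all $i$. Let $0<\alpha\le H/2$, and choose*

$$\eta=\frac{U}{H\sqrt T},\qquad 0<\epsilon_1\le2\eta\alpha.\tag{4}$$

*Put $R=2dUH/\sqrt T$ and $\ell=\frac1T\sum_{t<T}\|\lambda_t\|_1$. Then for every stationary policy or mixture $\pi$, and every $y\in[0,U]$,*

$$\hat V_{r_p}^\pi(\rho)+\ell\big(\hat m(\pi)-\alpha\big)\;\le\;\hat V_{r_p}^{\bar\pi_T}(\rho)+y\big(\hat m(\bar\pi_T)+\alpha\big)+R.\tag{5}$$

## 6 Concentration Proofs

For $\delta\in(0,1)$, define

$$K=\frac{|\mathcal A|H(1+\omega+dU)}{\omega},\qquad L=d\log|\Lambda|+\log\frac{6(d+1)|\mathcal S||\mathcal A|K}{\delta}.$$

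We compare $\hat P$ with $P$ only through the following test.

**Definition 1 (Logarithmic test).** A positive vector $w\in\mathbb R^{\mathcal S}$ *passes at* $(s,a)$ if

$$\hat P_{s,a}(\log w)\le\log(P_{s,a}w)+L/N.$$

**Theorem 2.** *For every $N\ge1$, with probability at least $1-\delta$,*

$$\big|V_g^\pi(\rho)-\hat V_g^\pi(\rho)\big|\le\sqrt{\frac{H^3L}{2N}}\qquad\text{for all }\pi\in\{\pi^*,\pi_c^*,\bar\pi_T\},\ g\in\{r,c_1,\dots,c_d\}.$$

*Proof sketch.* A fixed vector fails a test with probability at most $e^{-L}$. We test the normalized true value of the reward $e^{\theta g}$. If it passes everywhere, its logarithm satisfies an empirical Bellman inequality with error $L/N$ per step. These errors add up to $HL/N$, and a square root is taken only once, when $\theta$ is chosen. Letting the policy depend on the data multiplies the failure probability by at most $K$ for each grid point. Appendix B gives the full proof.

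Both settings use Theorem 2 in the same way. If $N\ge H^3L/(2\alpha^2)$, then on its event all the listed errors are at most $\alpha$. Since $r\le r_p\le r+\omega$, this gives

$$V_r^{\pi^*}(\rho)-V_r^{\bar\pi_T}(\rho)\le\hat V_{r_p}^{\pi^*}(\rho)-\hat V_{r_p}^{\bar\pi_T}(\rho)+\omega H+2\alpha,\tag{6}$$

$$V_{c_i}^{\bar\pi_T}(\rho)\ge b_i'+\hat m(\bar\pi_T)-\alpha\qquad\forall i.\tag{7}$$

## 7 Relaxed Feasibility Bounds

**Theorem 3.** *Let $\epsilon\in(0,H]$, $\delta\in(0,1)$ and $\alpha=\epsilon/8$. Run Algorithm 1 with (4) and*

$$\mathbf b'=\mathbf b-\frac{3\epsilon}{8},\quad\omega=\frac{\epsilon}{8H},\quad U=\frac{16H}{\epsilon},\quad T\ge\Big(\frac{128\,dH^2}{\epsilon^2}\Big)^2,\quad N\ge\frac{32H^3L}{\epsilon^2}.$$

*Then $\bar\pi_T$ satisfies (2) with probability at least $1-\delta$.*

*Proof sketch.* Put $\pi=\pi^*$ in (5). The choice $y=0$ bounds the reward gap, and $y=U$ bounds the violation. Appendix C gives the full proof.

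To read off the rate, take the least admissible $T$ and $\epsilon_1=2\eta\alpha$. Then $T=\mathcal O(d^2H^4/\epsilon^4)$, $\epsilon_1=\Theta(\epsilon^2/(dH^2))$ and $|\Lambda|=\mathcal O(dH^3/\epsilon^3)$. It therefore suffices to take

$$N=\mathcal O\left(\frac{H^3}{\epsilon^2}\Big(d\log\frac{2dH}{\epsilon}+\log\frac{|\mathcal S||\mathcal A|H}{\delta}\Big)\right).$$

This gives Theorem 3 of BPS, with their parameters.

## 8 Strict Feasibility Bounds

**Theorem 4.** *Let $\zeta>0$, $\epsilon\in(0,H]$, $\delta\in(0,1)$ and $\alpha=\epsilon\zeta/(120H)$. Run Algorithm 1 with (4) and*

$$\mathbf b'=\mathbf b+\frac{\epsilon\zeta}{20H},\quad\omega=\frac{\epsilon}{10H},\quad U=\frac{4(1+\omega)H}{\zeta},\quad T\ge\Big(\frac{240\,dH^2}{\epsilon\zeta}\Big)^2,\quad N\ge\frac{7200H^5L}{\epsilon^2\zeta^2}.$$

*Then $\bar\pi_T$ satisfies (3) with probability at least $1-\delta$. The same holds if $\zeta$ is replaced throughout by any positive lower bound on it.*

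*Proof sketch.* We use (5) three times. The policy $\pi_c^*$ gives $\ell\le U/2$. The policy $\bar\pi_T$ then gives feasibility, and $\pi^*$ gives near-optimality. Appendix D gives the full proof.

Take the least admissible $T$, so that $T=\mathcal O(d^2H^4/(\epsilon\zeta)^2)$. This is within the $\mathcal O(d^4H^6/(\epsilon\zeta)^2)$ iterations stated by BPS. To match their grid, take $\epsilon_1=2\eta\alpha\zeta/H=\Theta(\epsilon^2\zeta^2/(dH^4))$. Then $|\Lambda|=\mathcal O(dH^5/(\epsilon^2\zeta^3))$, and it suffices to take

$$N=\mathcal O\left(\frac{H^5}{\epsilon^2\zeta^2}\Big(d\log\frac{2dH^2}{\epsilon\zeta}+\log\frac{|\mathcal S||\mathcal A|H}{\delta}\Big)\right).$$

This gives Theorem 4 of BPS, with the values of $\mathbf b'$, $\omega$ and $U$ in its statement.

| Analysis | Constraints | Relaxed | Strict |
|---|---|---|---|
| Vaswani et al. (2022) | $1$ | $H^3/\epsilon^2$ | $H^5/(\epsilon\zeta)^2$ |
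| BPS | $d$ | $dH^3/\epsilon^2$ | $d^3H^5/(\epsilon\zeta)^2$ |
| This paper | $d$ | $dH^3/\epsilon^2$ | $dH^5/(\epsilon\zeta)^2$ |

*Table 1: Samples per state-action pair, up to logarithms. Every row covers $\epsilon\in(0,H]$.*

## 9 Discussion

Table 2 compares the two proofs, including the results that BPS import.

| Task | Proof of BPS | This proof |
|---|---|---|
| Evaluating a fixed policy | Bernstein's inequality, variance bounds and a higher-order expansion (Li et al., Lemma 1) | Concavity of the logarithm and Hoeffding's lemma (Lemma 1) |
| Evaluating a data-dependent policy | An action-gap lemma, a net of absorbing MDPs, and stability of the optimal policy (Vaswani et al., Lemmas 5 and 18) | One frozen state and a density bound (Lemma 2) |
| Passing from regret to feasibility | Strong duality, three lemmas on violation, optimal multipliers and sensitivity, and two decomposition lemmas | Substitution into (5) |

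*Table 2: Ingredients of the two proofs.*

The simplification lies mainly in the first two rows. The improvement from $d^3$ to $d$ is a modest by-product. The proof of BPS bounds the sum of the multipliers by $d$ times a bound on one coordinate, which forces the threshold shift to shrink by a factor of $d$. A Slater policy controls the sum itself, as an intermediate step of their multiplier lemma already shows. The one remaining factor of $d$ comes from the union bound over $\Lambda^d$.

## 10 Conclusion

Both BPS bounds follow from two elementary lemmas and the regret bound for gradient descent. As in the original, the strict setting assumes a known positive lower bound on $\zeta$. We do not settle the question, raised by BPS, of whether the dependence on $d$ can be made logarithmic.

## A Proofs for the Primal-Dual Algorithm (proof of Theorem 1)

Put $x_t=\hat V_{\mathbf c}^{\hat\pi_t}(\rho)-\mathbf b'$. We claim that for every $i\in[d]$ and $z\in[0,U]$,

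$$\frac1T\sum_{t<T}\lambda_{t,i}(x_{t,i}-\alpha)\le\frac zT\sum_{t<T}(x_{t,i}+\alpha)+\frac Rd.\tag{8}$$

If $b_i'\le0$, then $x_{t,i}\ge0$ and $\lambda_{t,i}=0$ for all $t$, so (8) holds.

Otherwise $|x_{t,i}|\le H$. Rounding fixes $0$ and $U$ and moves other points by at most $\epsilon_1/2\le\eta\alpha$. It can therefore be absorbed into the gradient:

$$\lambda_{t+1,i}=\Pi[\lambda_{t,i}-\eta\tilde x_t]\quad\text{for some }\tilde x_t\text{ with }|\tilde x_t-x_{t,i}|\le\alpha.$$

Since $\Pi$ is nonexpansive and $|\tilde x_t|\le3H/2$,

$$(\lambda_{t+1,i}-z)^2\le(\lambda_{t,i}-z)^2-2\eta(\lambda_{t,i}-z)\tilde x_t+\tfrac94\eta^2H^2.$$

Summing over $t$ gives

$$\frac1T\sum_{t<T}(\lambda_{t,i}-z)\tilde x_t\le\frac{U^2}{2\eta T}+\frac{9\eta H^2}{8}=\frac{13}{8}\cdot\frac{UH}{\sqrt T}\le\frac Rd.$$

This implies (8), because $\lambda_{t,i}\ge0$ and $z\ge0$.

Next, $\lambda_t\ge0$ and $\hat\pi_t$ maximizes the Lagrangian at $\lambda_t$, so

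$$\hat V_{r_p}^\pi(\rho)+\|\lambda_t\|_1\,\hat m(\pi)\le\hat V_{r_p}^{\hat\pi_t}(\rho)+\lambda_t^\top x_t.$$

Average this over $t$. Apply (8) with $z=y$ at one index attaining the minimum in $\hat m(\bar\pi_T)$, and with $z=0$ at the other indices. The result is (5). ∎

## B Concentration Proofs (proof of Theorem 2)

Let $s_1',\dots,s_N'$ be the samples drawn at $(s,a)$. A positive vector $w$ fails there exactly when

$$\prod_{j=1}^N\frac{w(s_j')}{P_{s,a}w}>e^L.$$

For fixed $w$ the product has mean one. By Markov's inequality, failure has probability at most $e^{-L}$.

Put $\theta_0=\sqrt{8HL/N}$. To each stationary policy $\pi$, attach the $2(d+1)$ nonrandom vectors

$$(1-\gamma)V^\pi_{\exp(\theta g)},\qquad g\in\{r,c_1,\dots,c_d\},\quad\theta=\pm\theta_0.$$

Let $B_s(\pi)$ be the event that one of them fails at $(s,a)$ for some $a$. This event is determined by the samples drawn at state $s$. Its probability is at most $p=2(d+1)|\mathcal A|e^{-L}$.

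By Lemma 2 below, $\Pr[B_s(\hat\pi_\lambda)]\le Kp$ for each $\lambda\in\Lambda^d$. Take a union bound over all states and over the policies $\pi^*$, $\pi_c^*$ and $(\hat\pi_\lambda)_{\lambda\in\Lambda^d}$. Since $K\ge1$, the probability that any of their tests fails is at most

$$|\mathcal S|\big(2+K|\Lambda|^d\big)p\le3|\mathcal S|K|\Lambda|^dp=\delta.$$

If no test fails, apply Lemma 1 below with $\theta=\pm\theta_0$. For each of these policies and each $g$, it gives

$$\big\|\hat V_g^\pi-V_g^\pi\big\|_\infty\le\frac{H\theta_0}{8}+\frac{H^2L}{N\theta_0}=\sqrt{\frac{H^3L}{2N}}.$$

Every $\hat\pi_t$ is among these policies, so the bound for $\bar\pi_T$ follows by averaging. ∎

**Lemma 1 (Logarithm of the Bellman equation).** *Let $\pi$ be stationary, $g:\mathcal S\times\mathcal A\to[0,1]$ and $\theta\in\mathbb R$. If $w=(1-\gamma)V^\pi_{\exp(\theta g)}$ passes at every $(s,a)$, then*

$$\theta\big(\hat V_g^\pi-V_g^\pi\big)\le\frac{H\theta^2}{8}+\frac{H^2L}{N}.$$

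*Proof.* The Bellman equation expresses $w(s)$ as a convex combination:

$$w(s)=\sum_a\pi(a\mid s)\Big[(1-\gamma)e^{\theta g(s,a)}+\gamma P_{s,a}w\Big].$$

By concavity of the logarithm, followed by the test,

$$\begin{aligned}\log w(s)&\ge\sum_a\pi(a\mid s)\Big[(1-\gamma)\theta g(s,a)+\gamma\log(P_{s,a}w)\Big]\\&\ge\sum_a\pi(a\mid s)\Big[(1-\gamma)\theta g(s,a)-\frac LN+\gamma\hat P_{s,a}(\log w)\Big].\end{aligned}$$

The last line is the *empirical* Bellman operator of $\pi$, for the reward $(1-\gamma)\theta g-L/N$, applied to $\log w$. Iterating this monotone contraction gives

$$\log w\ge(1-\gamma)\theta\,\hat V_g^\pi-HL/N.$$

On the other hand, $w(s)$ is the mean of $e^{\theta g}$ under the probability distribution $(1-\gamma)\sum_t\gamma^t\Pr^\pi_s[(s_t,a_t)=\cdot\,]$. The mean of $g$ under this distribution is $(1-\gamma)V_g^\pi(s)$. Hoeffding's lemma therefore gives

$$\log w\le(1-\gamma)\theta\,V_g^\pi+\theta^2/8.$$

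Compare the two bounds and multiply by $H$. ∎

**Lemma 2 (Cost of a data-dependent policy).** *Fix $s\in\mathcal S$ and $\lambda\in[0,U]^d$. For each deterministic policy $\pi$, let $B(\pi)$ be an event of probability at most $p$ that is determined by the samples drawn at state $s$. Then $\Pr[B(\hat\pi_\lambda)]\le Kp$.*

*Proof.* Put $f=r_p+\lambda^\top\mathbf c$ and $M=H(1+\omega+dU)$, so that every value for the reward $f$ lies in $[0,M]$. For $u\in[0,M]$, let $W_u$ solve

$$W_u(s)=u,\qquad W_u(x)=\max_a\big\{f(x,a)+\gamma\hat P_{x,a}W_u\big\}\quad(x\ne s).\tag{9}$$

By contraction, the solution exists, is unique, and is continuous in $(u,f,\hat P)$.

Let $I_\pi$ be the set of $u\in[0,M]$ such that $\pi(x)$ is the first maximizer in (9) at every $x\ne s$. Each $u$ determines the action at all states except $s$, so it lies in exactly $|\mathcal A|$ of these sets. Their Lebesgue measures thus satisfy

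$$\sum_\pi|I_\pi|=|\mathcal A|M.$$

The system (9), and hence each $I_\pi$, involves neither $\xi(s,\cdot)$ nor the samples drawn at $s$.

Fix a deterministic $\pi$. If $\hat\pi_\lambda=\pi$, then $\hat V_f^\pi$ is the optimal value, so it solves (9) with $u=\hat V_f^\pi(s)$. Hence

$$\hat\pi_\lambda=\pi\quad\Longrightarrow\quad\hat V_f^\pi(s)\in I_\pi.$$

Condition on all samples and on all perturbations except $\xi(s,\pi(s))$. This fixes $I_\pi$ and whether $B(\pi)$ occurs. The number $\hat V_f^\pi(s)$ is affine in $\xi(s,\pi(s))$. Its slope is the expected discounted number of visits to $s$ starting from $s$, which is at least one. So its conditional density is at most $1/\omega$, and it lies in $I_\pi$ with conditional probability at most $|I_\pi|/\omega$.

Finally, $B(\pi)$ and $I_\pi$ are independent. Therefore

$$\Pr[B(\hat\pi_\lambda)]=\sum_\pi\Pr[B(\pi),\ \hat\pi_\lambda=\pi]\le\sum_\pi\frac{\mathbb E\big[\mathbf 1_{B(\pi)}|I_\pi|\big]}{\omega}\le\frac p\omega\,\mathbb E\sum_\pi|I_\pi|=Kp.\qquad∎$$

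*Remark on ties.* A tie at $s$ would give deterministic policies with $\pi(s)\ne\pi'(s)$ and $\hat V_f^\pi(s)=\hat V_f^{\pi'}(s)$. Under the conditioning above, the left side has a density and the right side is constant. So, almost surely, no tie occurs for any $\lambda\in\Lambda^d$.

## C Upper Bound under Relaxed Feasibility (proof of Theorem 3)

The parameters give $b_i'\le H$, $\alpha\le H/2$, $R\le\epsilon/4$ and $N\ge H^3L/(2\alpha^2)$. We work on the event of Theorem 2, so that (5), (6) and (7) all hold.

Since $\pi^*$ is feasible, $\hat m(\pi^*)\ge3\epsilon/8-\alpha\ge\alpha$. Thus (5) with $\pi=\pi^*$ gives

$$\hat V_{r_p}^{\pi^*}(\rho)-\hat V_{r_p}^{\bar\pi_T}(\rho)\le y\big(\hat m(\bar\pi_T)+\alpha\big)+\epsilon/4\qquad\text{for all }y\in[0,U].$$

**Reward.** Take $y=0$. By (6), the true reward gap is at most $\epsilon/4+\epsilon/8+\epsilon/4<\epsilon$.

**Constraints.** Take $y=U$. Values for $r_p$ lie in $[0,(1+\omega)H]$, so

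$$U\big(\hat m(\bar\pi_T)+\alpha\big)\ge-(1+\omega)H-\epsilon/4\ge-2H.$$

Hence $\hat m(\bar\pi_T)\ge-\epsilon/4$. By (7), for every $i$,

$$V_{c_i}^{\bar\pi_T}(\rho)\ge b_i-\tfrac{3\epsilon}8-\tfrac\epsilon4-\tfrac\epsilon8>b_i-\epsilon.\qquad∎$$

## D Upper Bound under Strict Feasibility (proof of Theorem 4)

The parameters give

$$\mathbf b'=\mathbf b+6\alpha,\qquad\alpha\le\frac{\min(\epsilon,\zeta)}{120},\qquad R\le U\alpha,\qquad(1+\omega)H=\frac{U\zeta}{4},\qquad N\ge\frac{H^3L}{2\alpha^2}.$$

In particular $b_i'\le b_i+\zeta\le H$, so Theorem 1 applies. On the event of Theorem 2,

$$\hat m(\pi_c^*)\ge\zeta-7\alpha,\qquad\hat m(\pi^*)\ge-7\alpha.$$

**Multipliers.** Take $\pi=\pi_c^*$ and $y=0$ in (5). This gives $\ell(\zeta-8\alpha)\le U(\zeta/4+\alpha)$. Since $\alpha\le\zeta/120$, we get $\ell\le U/2$.

**Constraints.** Take $\pi=\bar\pi_T$ and $y=U$ in (5). The reward terms cancel, leaving

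$$(U-\ell)\,\hat m(\bar\pi_T)\ge-(\ell+2U)\alpha\ge-\tfrac52U\alpha.$$

Since $U-\ell\ge U/2$, we get $\hat m(\bar\pi_T)\ge-5\alpha$. By (7), $V_{c_i}^{\bar\pi_T}(\rho)\ge b_i+6\alpha-5\alpha-\alpha=b_i$ for every $i$.

**Reward.** Take $\pi=\pi^*$ and $y=0$ in (5). This gives

$$\hat V_{r_p}^{\pi^*}(\rho)-\hat V_{r_p}^{\bar\pi_T}(\rho)\le8\ell\alpha+U\alpha\le5U\alpha=\frac{(1+\omega)\epsilon}{6}\le\frac\epsilon5.$$

By (6), the true reward gap is at most $\epsilon/5+\epsilon/10+\epsilon/60<\epsilon$.

The argument uses only that $0<\zeta\le H$ and that $\pi_c^*$ satisfies every constraint with slack at least $\zeta$. It therefore applies to any positive lower bound on the Slater constant. ∎
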